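# Packing Hypercubes into a Cuboid Has No Dimension-Free Approximation Scheme Unless NP Lies in Fixed Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube knapsack problem asks for a most profitable selection of $d$-dimensional hypercubes that fits into a bin. The known approximation schemes treat $d$ as a constant. We let $d$ be part of the input, allow a cuboid bin, and list the items one by one. We prove that this problem has no polynomial time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{m^c})$ for some fixed $c$. The same holds for asymptotic schemes for hypercube bin packing and strip packing with a cuboid bin or basis. In contrast, the knapsack problem has an approximation scheme with quasi-polynomial advice, so its approximation is not NP-hard unless NP has quasi-polynomial circuits. Our lower bound does not cover the case that the bin is itself a cube.

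## 1 Introduction

Cubes are the items for which geometric packing is best understood. A cube is described by a single number, whatever the dimension, and one may hope that high dimension does not make cubes harder to pack. We study this question for the *hypercube knapsack problem*.

An instance $I$ consists of a bin $B=(b_1,\dots,b_d)$ and a list of $n$ hypercubes with rational sizes and profits. We seek an axis-parallel, non-overlapping packing of a selection with maximum profit $\mathrm{OPT}(I)$. Equal items are listed separately, and $\|I\|$ is the encoding length.

For the unit cube as bin, Harren [1] obtained the ratio $1+2^{-d}+\varepsilon$ and stressed that it improves with the dimension. He also gave an approximation scheme for cuboid bins of large volume. Polynomial time approximation schemes (PTAS) followed for squares [2, 3] and for the unit cube in every fixed dimension [4], most recently in near-linear time [5]. None of these results bounds the running time by a polynomial when $d$ varies.

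**Our Contribution.** We show that for cuboid bins no such scheme exists, under the following hypothesis.

> **(H)** There is no constant $c$ with $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{m^c})$.

Exhaustive search puts every language of NP into such a class, with $c$ depending on the language. Hypothesis (H) says that this dependence cannot be removed. It follows from Lutz's measure hypothesis, see [11]. By padding, it also follows if $\mathrm{NTIME}(2^m)\not\subseteq\mathrm{DTIME}(2^{2^{\delta m}})$ for some $\delta>0$.

Assuming (H), we prove that for every $C$ there is an $\varepsilon>0$ such that $\mathrm{OPT}(I)$ cannot be approximated within $1+\varepsilon$ in time $2^{O(\log^C\|I\|)}$ (Theorem 1 and Corollary 1). The item sizes in our instances differ only by a constant factor. For each fixed $d$, such instances do have a PTAS: either the bin is large enough for [1, Theorem 3], or only constantly many items fit. Hence the hardness is caused by the dimension.

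A hypothesis of this kind is needed. We compress every instance, with loss $\varepsilon$, to $(\log n/\varepsilon)^{O(1)}$ bits (Theorem 2). This yields a scheme with quasi-polynomial advice, and it shows that the lower bound just stated implies $\mathrm{EXP}\ne\mathrm{NEXP}$.

**Related Problems.** Exact hypercube packing is NP-hard in every dimension $d\ge2$ [7, 8]. We know of no earlier result that excludes a constant approximation ratio for hypercube knapsack. In fixed dimension, asymptotic schemes exist for hypercube bin packing [6] and for strip packing with a bounded basis [1]. For general cuboid items, bin packing is hard to approximate within $d^{1-\varepsilon}$ [9], but there each item carries $d$ numbers.

The closest geometric work is by Kohayakawa, Miyazawa and Wakabayashi [10]. They pack $\Omega(d/\log d)$ sizes into one bin, each to a large fraction of its own capacity, by deleting atypical cubes from full grids. Our packings build on this idea. Most of our work goes into the converse, which is to decode an arbitrary good packing.

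**Presentation of the Paper.** Section 2 provides a rounding technique for packings. Section 3 shows that extra dimensions can simulate a conflict graph. Section 4 states two tools that are proved in the Appendix. The lower bound is in Section 5 and the compression in Section 6. Section 7 lists open questions.

## 2 Notations and Preliminaries

Intervals and cubes are half-open. Two cubes are disjoint if and only if their projections are disjoint in some direction. For a size $s$, let $k_l=\lfloor b_l/s\rfloor$. The *capacity* of $s$ is $K=\prod_l k_l$, and the *density* of a set of cubes of size $s$ is their number divided by $K$.

Our first lemma uses the rescaling method of Fekete and Schepers [12]. With no marks, it shows that a packing has density at most 1.

**Lemma 1. Marking.** *Consider a packing of cubes of size $s$ with density $\phi$. In each direction $l$, mark some intervals of length $s$ such that, for all $y\ge0$, any $k_l-y$ disjoint intervals include at most $\mu y$ marked ones. Then the cubes have at most $\mu(1-\phi)K$ marked projections in total.*

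*Proof.* Give an interval the weight $(1+1/\mu)/k_l$ if it is marked, and $1/k_l$ otherwise. Disjoint intervals have total weight at most 1. Replace each projection by an interval whose length is its weight, starting at the largest total weight of disjoint projections to its left. The new intervals lie in $[0,1]$, and disjoint projections stay disjoint. So the new volumes sum to at most 1. A cube with $i$ marked projections has new volume at least $(1+i/\mu)/K$. ∎

**Snapping Technique.** Suppose that every cube has a *type* $t$ with size $s_t$, and that $G$ is a graph on the types. Fix a direction of length $b$ and numbers $\beta,\omega$ with $\beta\le b\le\beta+\omega$ and $0<\omega<1/4$. We assume the following.

- Each type has a rational *nominal size* $a_t\in[1,s_t]$ with $\beta/a_t=\lfloor b/s_t\rfloor=:k_t$.
- Each type has a lattice $\Lambda_t\in\{\mathbb Z,a_t\mathbb Z\}$ that contains $a_t$.
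- If adjacent types $t,t'$ have different lattices, these are $a_t\mathbb Z$ and $a_{t'}\mathbb Z$. We call such an edge *mixed*.

Let $[z,z+s_t)\subseteq[0,b)$ be an interval of type $t$. Let $\bar z$ be the point of $\Lambda_t$ in $[z-\omega,z]$ if there is one, and $\bar z=z$ otherwise. The *raw image* of the interval is $[\bar z,\bar z+a_t)$. The map $z\mapsto\bar z$ is monotone and commutes with translation by $a_t$. In particular, raw images lie in $[0,\beta)$.

An interval is *proper* if it is one of $k_t$ disjoint intervals of its length in $[0,b)$. If it is the $p$-th of them, then $(p-1)a_t\le z\le(p-1)a_t+\omega$. Its raw image is then the $p$-th *slot* $[(p-1)a_t,pa_t)$.

An improper interval is *risky* if an endpoint of its raw image is within $\omega$ of $\Lambda_{t'}$ for a mixed edge $tt'$. The *image* of an interval is its raw image, shortened by $\omega$ at both ends if the interval is risky.

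**Lemma 2.** *Let $E$ lie to the left of $E'$, where these are disjoint intervals of equal or adjacent types $t,t'$. If their images intersect, then $tt'$ is mixed and both intervals are proper. Moreover, if $E$ has the $p$-th slot from the left and $E'$ the $p'$-th slot from the right, then*
$$ps_t+p's_{t'}\le b\qquad\text{and}\qquad pa_t+p'a_{t'}>\beta. \tag{1}$$

*Proof.* The left endpoints satisfy $z+a_t\le z'$. For equal lattices this gives $\bar z+a_t\le\bar z'$, so the edge is mixed. An intersection implies $\bar z'<\bar z+a_t\le z'\le\bar z'+\omega$, and hence $\bar z'\in\Lambda_{t'}$.

If $E$ were improper, it would be risky, and shortening would remove the overlap. Thus $E$ is proper and $\bar z+a_t\in\Lambda_t$. For the same reason $E'$ is proper. Now $p$ intervals of type $t$ fit to the left of $z'$, and $p'$ intervals of type $t'$ fit to its right. This is the first inequality. The second says that the slots overlap. ∎

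We call a pair $(p,p')$ of positive integers with (1) an *overfull row*.

**Lemma 3.** *Let $tt'$ be mixed, with $\Lambda_t+\Lambda_{t'}=\gamma\mathbb Z$ and $\Lambda_t\cap\Lambda_{t'}=\ell\mathbb Z$. Among $k_t-y$ disjoint intervals of type $t$, at most $\mu y$ are risky because of $t'$, where*
$$\mu=(4+4\omega/\gamma)(a_t/\gamma+\beta/\ell+1).$$

*Proof.* For $y=0$ all intervals are proper. Let $y\ge1$. The raw images are disjoint, so they start at points $ja_t+o_j$ with $0\le o_0\le o_1\le\dots\le ya_t$. Group the indices $j$ by the pair $(\lfloor o_j/\gamma\rfloor,\lfloor ja_t/\ell\rfloor)$. Both entries are monotone, so there are at most $ya_t/\gamma+\beta/\ell+1$ groups.

Within a group, the numbers $ja_t$ are multiples of $\gamma$ and are distinct modulo $a_{t'}$. If $ja_t+o_j$ is within $\omega$ of $\Lambda_{t'}$, then $ja_t \bmod a_{t'}$ lies in a fixed arc of length $\gamma+2\omega$. This happens for at most $2+2\omega/\gamma$ indices of the group. The same count applies to right endpoints. ∎

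## 3 Packing with Conflicts

A *conflict instance* consists of a bin $B$, types $t$ with sizes $s_t$ and weights $w_t$, and a graph $G$ on the types. A *$G$-packing* is a set of typed cubes in $B$ in which cubes of equal or adjacent types are disjoint. Other cubes may overlap. Its value is $\sum_t w_t\phi_t$, where $\phi_t$ is the density of type $t$. Let $\mathrm{val}(B)$ be the maximum value.

The next lemma adds directions that separate non-adjacent types but are of almost no use to adjacent ones.

**Lemma 4. Removing the Graph.** *Let $A,\Delta\ge1$ be constants and $P$ a large integer. Consider a conflict instance with at most $\sqrt P$ types, sizes in $[1,A]$ and degrees at most $\Delta$. Let $\xi\in[1/P,1]$ satisfy $\lfloor b_l/s_t\rfloor=\lfloor(1+\xi)b_l/s_t\rfloor\ge1$ for all $l,t$. Then there is an ordinary instance $I'$ with sizes in $[1,2A]$ and*
$$(1-1/P)\,\mathrm{val}(B)\le\mathrm{OPT}(I')\le\mathrm{val}((1+\xi)B)+O(1/P)\sum_t w_t .$$
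*Its bin is $(1+\xi)B$ with $P^{O(\Delta)}$ further directions of length $P^{O(\Delta)}$. It is computable in time polynomial in $P^\Delta$ and the lengths of input and output.*

*Proof.* Put $Z=P^{\Delta+6}$ and $\omega=4A^2/Z$. Give the edges distinct primes $q_e\in[P,2P]$. Give the types distinct primes $q_t>2P$ such that
$$k_t=q_t\prod_{e\ni t}q_e\qquad\text{satisfies}\qquad s_t':=Z/k_t\in[s_t,(1+\xi)s_t].$$
This asks for $q_t\in[X/(1+\xi),X]$ for some $X\ge P^5$. There are enough such primes, because $[Y-Y^{0.6},Y]$ contains a prime for all large $Y$ [13].

For each pair of distinct non-adjacent types, add $Z^5$ directions of length $Z+\omega$. If $K_t'$ is the capacity of $s_t'$ in the new bin, list $K_t'$ items of size $s'_t$ and profit $w_t/K_t'$.

*Lower bound.* For non-adjacent $t,t'$, the numbers $k_t,k_{t'}$ are coprime. Choose $p\le k_t$ and $p'\le k_{t'}$ with
$$p/k_t+p'/k_{t'}=1+1/(k_tk_{t'}).$$
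Then $ps_t'+p's_{t'}'\le Z+\omega$. In every new direction, lay out a full row of intervals for each type, pushed to the left. In the directions of the pair $t,t'$, push the row of $t'$ to the right instead. The first $p$ intervals of $t$ then avoid the last $p'$ intervals of $t'$.

For each type, the products of its intervals form a grid. Keep a grid cube of $t$ only if it uses one of the first $p$ intervals in a fraction greater than $p/k_t-1/(2Z^2)$ of the pair's directions. Do the same for $t'$ and its last $p'$ intervals. The two fractions sum to more than 1, so kept cubes of $t$ and $t'$ are disjoint.

By Chebyshev's inequality, each pair removes at most a $1/Z$ fraction of a grid. Hence at least a $1-1/P$ fraction remains. Take an optimal $G$-packing of $B$, scale it by $1+\xi$, and shrink its cubes to the sizes $s_t'$. Multiplying each cube with every kept grid cube of its type gives the required packing.

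*Upper bound.* Take a packing for $I'$. Snap the new directions with $\beta=Z$, $a_t=s_t'$ and $\Lambda_t=a_t\mathbb Z$. For an edge $e=tt'$ we have
$$\gamma=\frac{Zq_e}{k_tk_{t'}}\ge \frac PZ>\omega\qquad\text{and}\qquad\ell=\frac Z{q_e}.$$
An overfull row would exceed $Z$ by at least $\gamma$, so none exists. Lemma 3 gives $\mu=O(Z/P)$, and a risky interval loses at most a $2\omega$ fraction of its length.

Choose a uniform point whose new coordinates lie in $[0,Z)$, and select the cubes whose images contain it. By Lemma 2, selected cubes of equal or adjacent types are disjoint in an old direction. After projecting and shrinking, they form a $G$-packing of $(1+\xi)B$. By Lemma 1, the expected density of each type is at least its original density minus $O(\omega Z/P)=O(1/P)$. ∎

## 4 Useful Tools from Proof Checking

Fix a language $\mathcal L\in\mathrm{NP}$ and a word $x$ of large length $m$. From now on, constants may depend on $\mathcal L$, but *the exponent in $\mathrm{poly}(m)$ does not*. Put $R=\lceil\log_2 m\rceil^3$.

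Our first tool is a game whose players see only some of the random bits. It remains sound if those bits have little entropy. Both tools combine standard methods, and their proofs are in the Appendix.

**Lemma 5. The Game.** *There are a constant number $S$ of sources, a constant number of players $\pi$ with views $V_\pi\subseteq\{1,\dots,S\}$ covering all sources, and a constant $\theta>0$ with the following property. From $x$ one can compute in time $\mathrm{poly}(m)$ a multiple $M$ of $R$ and a circuit. The circuit reads a string $g_\sigma\in\{0,1\}^R$ for each source and a string $y_\pi\in\{0,1\}^M$ for each player.*

1. *If $x\in\mathcal L$, there are functions $y_\pi$ of $(g_\sigma)_{\sigma\in V_\pi}$ such that $(g,y(g))$ is accepted for every $g$.*
2. *Let $X_1,\dots,X_S$ be independent random variables. Let $y_\pi$ be a function of $(X_\sigma)_{\sigma\in V_\pi}$. Let $\mathcal A_\sigma\subseteq\{0,1\}^R$ be a function of $X_\sigma$ that contains each fixed string with probability at most $2^{-\sqrt R}$. Suppose that, with probability at least $1-\theta$, some input $(g,y')$ is accepted in which each $g_\sigma$ lies in $\mathcal A_\sigma$ and each $y'_\pi$ differs from $y_\pi$ in at most $\theta M$ bits. Then $x\in\mathcal L$.*

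Our second tool turns a circuit into a graph. A *port* of an input bit is an edge $\{t^0,t^1\}$. An independent set *agrees* with an input at this port if it contains $t^b$, where $b$ is the value of the bit.

**Lemma 6. Ports.** *There are absolute constants $\Delta_0,C_0$ with the following property. From a circuit one can compute in polynomial time a graph $G_0$ with degrees at most $\Delta_0$ and a partition of its vertices into $N$ cliques. At least $N/C_0$ of the cliques are ports, equally many for each input bit.*

1. *For each accepted input, some independent set meets all cliques and agrees with the input at all ports.*
2. *If an independent set misses at most $\eta N$ cliques, where $\eta<1/C_0$, then it agrees with some accepted input at all but $C_0\eta N$ ports.*

## 5 Hardness of Hypercube Knapsack Packing

**Outline.** We call the bits of the strings $g_\sigma$ *coins*. The vertices of $G_0$ become types, so that a point of the bin determines an independent set. Each coin gets its own group of directions and a cut close to the wall. Its value records whether unusually few coordinates lie before the cut. A player can use this information only if the size of its cubes divides the position of the cut.

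A packing could cheat by giving the coins fixed values. We prevent this with further cubes, called *tokens*. All tokens can be packed only if the coins vary with the coordinates near their cuts.

**The Graph.** Modify the circuit of Lemma 5 so that it reads $M/R$ copies of each coin and checks that the copies are equal. Apply Lemma 6. Each source and each player then owns the same number $N_0=\Theta(N)$ of ports. For each port $\{t^0,t^1\}$ of a coin, add a token type adjacent only to $t^0$. Call the resulting graph $G$, and call the vertices of $G_0$ *vertex types*.

**The Sizes.** Give the players distinct odd primes $a_\pi$, and let $A$ be their product. For a coin $j$ of source $\sigma$, define the *cut*
$$h_j=\prod_{\pi:\,\sigma\in V_\pi}a_\pi .$$
Thus $a_\pi$ divides $h_j$ exactly if $\sigma\in V_\pi$. Number the $J=SR$ coins so that $h_1\le\dots\le h_J$. Put
$$u=100A^2J,\qquad \beta_j=(10AJ+j)A(u-1),\qquad \nu=\frac1{10Ju\beta_J},$$
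$$\delta_j=h_j/u,\qquad \kappa_j=h_j-\delta_j,\qquad e_j=\delta_j+j\nu .$$
Every $\beta_i$ is an integer multiple of every $a_\pi$ and every $\kappa_j$. Since $\kappa_j=(u-1)\delta_j$ and $1=(u/h_j)\delta_j$, we have
$$\mathbb Z+\kappa_j\mathbb Z=\delta_j\mathbb Z,\qquad \mathbb Z\cap\kappa_j\mathbb Z=(u-1)\mathbb Z. \tag{2}$$
Define $\alpha_J=0$ and $\alpha_j=\alpha_{j+1}+2(e_{j+1}-e_j)/(\beta_j+\beta_{j+1})$, and set
$$v_j=\kappa_j(1+\alpha_j),\qquad r_j=(v_j+e_j)/h_j,\qquad b^{(j)}=\beta_j(1+\alpha_j)+e_j .$$

We will choose a small constant $\tau>0$ and then a large constant $W$. Let $\lambda=\lceil4/\tau\rceil$. For each coin $i$, the bin $B$ has a *group* of $D_i=\lambda u^2\beta_i$ directions of length $b^{(i)}$. The types are as follows.

| type | size | nominal size | lattice | weight |
|---|---|---|---|---|
| $t^0$ in a port of coin $j$ | $r_j$ | $1$ | $\mathbb Z$ | $W+1$ |
| $t^1$ in a port of coin $j$ | $r_j$ | $1$ | $\mathbb Z$ | $W$ |
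| token of such a port | $v_j$ | $\kappa_j$ | $\kappa_j\mathbb Z$ | $1$ |
| vertex in a port of player $\pi$ | $a_\pi$ | $a_\pi$ | $\mathbb Z$ | $W$ |
| any other vertex | $1$ | $1$ | $\mathbb Z$ | $W$ |

Finally, put $\xi=\nu/(4\beta_J^2)$, $\omega=3A/u$ and $V^*=WN+2SN_0$. The sizes are chosen so that each coin has a single overfull row, which fits only in its own group.

**Lemma 7. Rows.** *For all coins $i,j$ the following hold.*

1. *$1\le v_j/\kappa_j<r_j$, $\ \beta_ir_j\le b^{(i)}$, and $(1+\xi)b^{(i)}\le\beta_i+\omega$.*
2. *If integers $p,p'\ge0$ satisfy $pr_j+p'v_j\le(1+\xi)b^{(i)}$ and $p+p'\kappa_j>\beta_i$, then $j=i$, $p=h_i$ and $p'=\beta_i/\kappa_i-1$.*

*Proof.* The $e_j$ lie in $[1/u,2A/u]$ and increase in steps of at least $\nu$. Hence $0\le\alpha_j\le2A/(u\beta_1)$. The functions $f_j(\beta)=\beta(1+\alpha_j)+e_j$ satisfy $f_i(\beta_i)=b^{(i)}$ and
$$f_j(\beta)-f_{j+1}(\beta)=(\alpha_j-\alpha_{j+1})\Big(\beta-\frac{\beta_j+\beta_{j+1}}2\Big).$$
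Summing these differences gives, for $j\ne i$,
$$\frac{\nu}{\beta_J}\le f_j(\beta_i)-b^{(i)}\le\alpha_1(\beta_J-\beta_1)\le\frac1{5u}. \tag{3}$$
Let $\rho_j=r_j-1-\alpha_j=(j\nu-\delta_j\alpha_j)/h_j$. As $\beta_J\le2\beta_1$, we have $\delta_j\alpha_j\le2A^2/(u^2\beta_1)\le\nu/2$. Therefore $\nu/(2A)\le\rho_j\le J\nu/h_j$. This proves the first claim of Part 1. For the second,
$$\beta_ir_j=f_j(\beta_i)-e_j+\beta_i\rho_j\le b^{(i)}+\frac1{5u}-\frac1u+\frac1{10u}<b^{(i)} .$$
The third follows from $b^{(i)}\le f_J(\beta_i)\le\beta_i+2A/u$ and $\xi b^{(i)}\le\nu/(2\beta_J)$.

For Part 2, (2) gives $p+p'\kappa_j=\beta_i+y\delta_j$ with an integer $y\ge1$. Then
$$pr_j+p'v_j=f_j(\beta_i)+(y-1)\delta_j(1+\alpha_j)+(p-h_j)\rho_j .$$
This may exceed $b^{(i)}$ by at most $\nu/(2\beta_J)$. For $y\ge2$ the excess is at least $1/u-J\nu$, which is too much. So $y=1$, and $p-h_j\in\mathbb Z\cap\kappa_j\mathbb Z$. By (2) and $h_j<u-1$, we get $p\ge h_j$. Now $\rho_j\ge\nu/(2A)$ forces $p=h_j$, and (3) forces $j=i$. ∎

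By Part 1, exactly $\beta_i/a_t$ cubes of type $t$ fit along a direction of group $i$, both in $B$ and in $(1+\xi)B$. So snapping and Lemma 4 apply.

**Lemma 8. Packing from a Strategy.** *If $x\in\mathcal L$, then $\mathrm{val}(B)\ge V^*-2\tau N$.*

*Proof.* For each coin vector $g$, let $\mathcal I(g)$ be the independent set that Lemma 6 provides for $(g,y(g))$. A vertex type $t$ *sees* coin $i$ if $a_t$ divides $h_i$. Whether $t\in\mathcal I(g)$ depends only on the coins that $t$ sees. Indeed, a type in a port of $\pi$ is determined by a bit of $y_\pi$, and all other vertex types see every coin.

In each direction of group $i$, lay out a row of $\beta_i/a_t$ intervals for each type. If a vertex type sees $i$, push its first $h_i/a_t$ intervals to the left and call them *low*. Push the others to the right and call them *high*. Push all remaining rows, including those of the tokens, to the right.

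By Lemma 7, no low interval meets a high interval of any type. For a token of coin $i$, all intervals but the first start at or after $v_i+e_i=h_ir_i$. So they avoid the low intervals of size $r_i$.

The rows define a grid for each type. Put $\vartheta_i=D_i(h_i-\delta_i/2)/\beta_i$. For a grid cube of a vertex type $t$ and a coin $i$ that it sees, set $g_i=1$ if fewer than $\vartheta_i$ of its projections in group $i$ are low, and $g_i=0$ otherwise. Keep the cube if $t\in\mathcal I(g)$. Keep a grid cube of a token of coin $i$ if it uses the first interval in fewer than $\vartheta_i$ directions of group $i$.

Consider two kept cubes of adjacent vertex types. They differ in a coin that both see, for otherwise both types would lie in one set $\mathcal I(g)$. So in some direction one cube is low and the other is high, and they are disjoint.

A kept cube of a type $t^0$ of coin $i$ has at least $\vartheta_i$ low projections in group $i$. In one of these directions, a kept cube of the adjacent token does not use its first interval. These cubes are disjoint too, and we have a $G$-packing.

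For a uniform grid cube, the counts above are binomial. Their means differ from $\vartheta_i$ by $\lambda uh_i/2$, and their variances are at most $\lambda u^2h_i$. By Chebyshev's inequality, $\Pr[g_i=1]\le\tau$, and every token has density at least $1-\tau$.

The bits $g_i$ are independent, with the same distribution for all types that see them. Thus $\phi_t=\Pr[t\in\mathcal I(g)]$ for each vertex type. The densities in each clique sum to 1, and each $t^0$ of a coin has density at least $1-\tau$. The claim follows since $SN_0\le N$. ∎

**Lemma 9. Strategy from a Packing.** *The constants $\tau$ and $W$ can be chosen so that $\mathrm{val}((1+\xi)B)\ge V^*-3\tau N$ implies $x\in\mathcal L$.*

*Proof.* Fix a $G$-packing of at least this value. A *family* $F$ is one of the $N$ cliques or a single token type. Its cubes are disjoint and have one size. Write $1-\varepsilon_F$ for their density, so that $\varepsilon_F\ge0$. The assumption reads
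$$W\sum_{\text{cliques }F}\varepsilon_F+\sum_{\text{coin ports}}\big((1-\phi_{t^0})+(1-\phi_{\text{token}})\big)\le3\tau N. \tag{4}$$

*Step 1: Snapping.* Delete every cube with an improper projection at distance less than $3A$ from a wall. Snap the remaining cubes, using $\beta=\beta_i$ in group $i$. Their images lie in $\Omega=\prod_i[0,\beta_i)^{D_i}$, which we equip with the uniform probability measure. A cube without risky projections has an image whose measure is the reciprocal of its capacity.

We apply Lemma 1 twice to each family. For the intervals that cause deletion, we can take $\mu=6A+2$. For the intervals that are risky for a type of the family, (2) and Lemma 3 give $\mu=O(u)$. Here we use $\omega/\gamma\le3A$, $a_t/\gamma\le Au$ and $\beta_i/\ell\le u$. A risky projection costs only a fraction $2\omega=O(1/u)$ of the volume. Altogether, $F$ loses measure at most $C_1\varepsilon_F$ compared with its density, where $C_1$ depends only on $A$.

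*Step 2: Removing the last overlaps.* By Lemmas 2 and 7, disjoint intervals of equal or adjacent types have intersecting images in only one situation. In group $i$, a type $t^0$ of coin $i$ has slot number $h_i$ from a wall, and its token has the second slot from that wall. At the left wall the overlap is $[\kappa_i,h_i)$.

For the tokens of coin $i$ in group $i$, move the boundary between the first two slots from $\kappa_i$ to $h_i$. Do the same at the right wall. This removes the overlaps.

It also creates no new ones. All remaining intervals near the walls are proper, so the only interval of $t^0$ that meets the added piece has slot number $h_i$. That slot already met the token's first slot. Since this is not the exceptional situation, the original intervals intersected.

Let $U_t\subseteq\Omega$ be the union of the final images of type $t$. Adjacent types have disjoint sets $U_t$. Hence, for $z\in\Omega$, the vertex types with $z\in U_t$ form an independent set $\mathcal I(z)$.

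*Step 3: Accounting for the move.* A direction of group $i$ has two *windows*, the unit intervals centered at $h_i$ and $\beta_i-h_i$. Define $\psi_i$ to be $1-2\delta_i$ on the half of each window closer to the wall, $1+2\delta_i$ on the other half, and 1 elsewhere. Put
$$L_i(z)=\prod_{l\text{ in group }i}\psi_i(z_l).$$
The integral of $\psi_i$ over a final image of a token of coin $i$ equals the length of that image before Step 2. Since $\mathbb E L_i=1$, Step 1 gives for each port of coin $i$
$$\Pr[z\notin U_{t^0}]\le(1+C_1)(1-\phi_{t^0}),\qquad \mathbb E\big[L_i\,\mathbf 1_{z\notin U_{\text{token}}}\big]\le(1+C_1)(1-\phi_{\text{token}}). \tag{5}$$
Likewise, $\mathcal I(z)$ misses a clique $F$ with probability at most $(1+C_1)\varepsilon_F$.

We have $\mathbb EL_i^2=(1+8\delta_i^2/\beta_i)^{D_i}\le e^{8\lambda A^2}$. Let $T=e^{8\lambda A^2}/\tau$ and $L_i'=\min(L_i,T)$. The $L_i'$ are independent, and $\mathbb EL_i'\ge1-\tau$.

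*Step 4: Decoding a point.* Call $z$ *good* if $\mathcal I(z)$ misses at most $N/\sqrt W$ cliques and every source satisfies the following three conditions.

- (a) At most $0.1N_0$ of its ports have $z\notin U_{t^0}$.
- (b) The sum of $L_i'(z)$ over its ports with $z\notin U_{\text{token}}$ is at most $0.1N_0$. Here $i$ is the coin of the port.
- (c) The sum of $L_i'(z)$ over its $R$ coins is at least $0.9R$.

For $\tau\le0.05$, condition (c) fails with probability $o(1)$ by Chebyshev's inequality. The other conditions fail with probability $O(\tau)$ by (4), (5) and Markov's inequality. The hidden constant does not depend on $\lambda$ or $W$.

Choose $\tau$ so that $z$ is good with probability at least $1-\theta$ for large $m$. This fixes $T$. Put $\eta=\min(\theta/2,\,0.1/T)$, and choose $W>C_0^2$ so that $C_0N/\sqrt W\le\eta N_0$.

Let $z$ be good. By Lemma 6, $\mathcal I(z)$ agrees with an accepted input $(g,y')$ at all but $\eta N_0$ ports. At an agreeing port of coin $i$, the value $g_i=1$ implies $z\notin U_{t^0}$, and $g_i=0$ implies $z\notin U_{\text{token}}$. Each coin has $N_0/R$ ports. So (a), (b) and (c) show that $g_\sigma$ belongs to
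$$\mathcal A_\sigma(z)=\Big\{g_\sigma:\ \sum_i g_i\le0.2R,\ \ \sum_i g_iL_i'(z)\ge0.7R\Big\},$$
where $i$ runs over the coins of $\sigma$.

Let a bit of $y_\pi(z)$ be 1 if $z\in U_{t^1}$ for more than half of its ports, and 0 otherwise. Then $y_\pi(z)$ and $y_\pi'$ differ in at most $2\eta M\le\theta M$ bits.

*Step 5: Hiding the coins.* The *context* of $z$ records, for each coordinate, the window that contains it, or its exact value if it lies in no window. Fix a context under which $z$ is good with probability at least $1-\theta$. Let $X_\sigma$ consist of the coordinates that lie in windows and belong to the groups of source $\sigma$. These coordinates are independent and uniform in their windows.

Suppose $\sigma\notin V_\pi$. Then $a_\pi$ divides $\beta_i$ but not $h_i$ for the coins $i$ of $\sigma$. Each of their windows therefore lies inside one slot of size $a_\pi$. Near the walls, all images of the ports of $\pi$ are slots. So $y_\pi(z)$ does not depend on $X_\sigma$.

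The set $\mathcal A_\sigma$ depends only on $X_\sigma$. Given the context, the $L_i'$ are still independent, and they have mean at most 1 because $\psi_i$ has mean 1 on each window. By Hoeffding's inequality, a fixed string with at most $0.2R$ ones lies in $\mathcal A_\sigma$ with probability at most $e^{-R/(2T^2)}\le2^{-\sqrt R}$. Part 2 of Lemma 5 now gives $x\in\mathcal L$. ∎

The reduction is collected in Algorithm 1.

> **Algorithm 1:** Reduction from $\mathcal L$ to hypercube knapsack
> 1. Build the circuit of Lemma 5 and the graph $G_0$ of Lemma 6.
> 2. Add the tokens, and compute the sizes, the weights and the bin $B$.
> 3. Apply Lemma 4 with a sufficiently large $P=\mathrm{poly}(m)$.
> 4. List all items of the resulting instance $I_x$.

The degree bound $\Delta_0+1$ is absolute. Hence the dimension and the side lengths of $I_x$ are $\mathrm{poly}(m)$, and there are $2^{\mathrm{poly}(m)}$ items. The errors in Lemma 4 are $o(N)$, and $V^*\le(W+2)N$. With $V=V^*-2.1\tau N$ and $\varepsilon=\tau/(2W+4)$, Lemmas 8 and 9 give our main result.

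**Theorem 1.** *There is an absolute constant $c$ with the following property. For every $\mathcal L\in\mathrm{NP}$ there are $\varepsilon>0$ and an algorithm that maps a word $x$ of length $m$, in time $O(2^{m^c})$, to a number $V$ and a hypercube knapsack instance $I_x$ with a cuboid bin such that*
$$x\in\mathcal L\Rightarrow\mathrm{OPT}(I_x)\ge V,\qquad x\notin\mathcal L\Rightarrow\mathrm{OPT}(I_x)<V/(1+\varepsilon).$$
*The ratio of the item sizes is bounded by a constant that depends only on $\mathcal L$.*

**Corollary 1.** *Assume (H), let $d$ be part of the input, and let $C\ge1$ be fixed.*

1. *For some $\varepsilon>0$, the optimal profit of hypercube knapsack with a cuboid bin cannot be approximated within $1+\varepsilon$ in time $2^{O(\log^C\|I\|)}$. In particular, there is no PTAS.*
2. *Hypercube bin packing with identical cuboid bins and hypercube strip packing with a cuboid basis have no asymptotic PTAS, even with an additive term $O_\varepsilon(2^{d^C})$. Heights are measured in units of the largest item.*

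*Proof.* If Part 1 fails, Theorem 1 gives $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{m^{cC+1}})$.

For Part 2, note that $I_x$ has $\mathrm{poly}(m)$ types and lists each up to its capacity. Enumerate the $2^{\mathrm{poly}(m)}$ vectors $(n_t)$ of item counts with profit at least $V$. Let $Q=2^{\mathrm{poly}(m)}$ exceed the additive term by a factor of at least $m$.

For bin packing, take $Qn_t$ cubes of each type and the bin of $I_x$. If $x\in\mathcal L$, some vector needs at most $Q$ bins. Otherwise each bin holds profit less than $V/(1+\varepsilon)$, and every vector needs more than $(1+\varepsilon)Q$ bins.

For strip packing, use that bin as the basis, and take $\lfloor Q/s_t'\rfloor n_t$ cubes of size $s_t'$ and one more dimension. If $x\in\mathcal L$, some vector fits below height $Q$. Otherwise, integrating the profit over the cross-sections shows that every vector needs height at least $(1+\varepsilon)(Q-O(1))$.

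In both cases an asymptotic PTAS would decide $\mathcal L$ in time $2^{\mathrm{poly}(m)}$, with an exponent that depends only on $C$. This contradicts (H). ∎

## 6 Approximation with Advice

We now compress an arbitrary instance. Let $n\ge2$, let $1/\varepsilon\ge2$ be an integer, and discard all items that do not fit into the bin.

**Reducing the Dimension.** We use a separation argument in the manner of [1]. Sort the sides so that $b_1\ge\dots\ge b_d$, and let $k=\lceil\log_2n\rceil+1$. If $d>k/\varepsilon$, we claim that keeping only the first $k/\varepsilon$ directions loses at most an $\varepsilon$ fraction of the profit.

The *depth* of an item of size $s$ is the number of sides of length at least $2s$. Among the ranges $(j,j+k]$ with $j=0,k,\dots,k/\varepsilon-k$, choose the one whose depths carry the least profit in an optimal packing. Remove these items. Call the remaining items *large* if their depth is at most $j$, and *small* otherwise.

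Keep all positions in the first $j$ directions. This separates every pair of total size greater than $b_{j+1}$, and thus all pairs of large items. In direction $j+1$, push the large items to the left and the small ones to the right. This separates the remaining pairs of a large and a small item. In the next $k-1$ directions, give the small items distinct patterns of left and right. This proves the claim.

**Reducing the Number of Sizes.** As in [22], we round profits and then group sizes. Discard profits below $\varepsilon p_{\max}/n$, and round the others down to values $p_{\max}(1+\varepsilon)^{-i}$. This leaves $O(\log(n/\varepsilon)/\varepsilon)$ classes.

Sort each class by increasing size. Define breakpoints by $z_1=1$ and $z_{i+1}=\lfloor(1+\varepsilon)(z_i+1)\rfloor$, capped at the size of the class. Round each item up to the size at the first breakpoint not below its rank. An item of rank $i$ gets the size of a rank at most $i+\lfloor\varepsilon i\rfloor$.

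Some optimal packing uses an initial segment of each class. If that segment has $r$ items, then the first $r-\lfloor\varepsilon r\rfloor$ rounded items fit into its places. Only $O(\log n/\varepsilon)$ sizes per class remain.

**Reducing the Numbers.** Let $a\in\mathbb Q^r$ list the remaining sizes and sides. Frank and Tardos [23] compute in polynomial time an integer vector $\bar a$ with entries of $\mathrm{poly}(r,\log n)$ bits such that $a\cdot v$ and $\bar a\cdot v$ have the same sign for all integer $v$ with $\|v\|_1\le n+1$.

Packings transfer between $a$ and $\bar a$ in polynomial time. In each direction, place every item at the largest total size of a chain of items to its left. Such a chain fits for $a$ if and only if it fits for $\bar a$.

The losses add up to at most $4\varepsilon$. Rescaling $\varepsilon$ yields the following.

**Theorem 2.** *In time polynomial in $\|I\|$ and $1/\varepsilon$, every hypercube knapsack instance with a cuboid bin of any dimension can be compressed to an instance $I^*$ of $(\log n/\varepsilon)^{O(1)}$ bits, with multiplicities in binary. An optimal packing for $I^*$ yields a $(1+\varepsilon)$-approximate packing for $I$ in polynomial time.*

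A table of optimal packings for all possible $I^*$ has size $2^{(\log n/\varepsilon)^{O(1)}}$ and depends only on $n$ and $\varepsilon$. With this table as advice, we obtain an approximation scheme for all dimensions. Hence no constant ratio above 1 is NP-hard under polynomial time reductions, unless NP has circuits of quasi-polynomial size.

Moreover, deciding $\mathrm{OPT}(I^*)\ge V$ is in NEXP. If $\mathrm{EXP}=\mathrm{NEXP}$, binary search therefore approximates $\mathrm{OPT}(I)$ in time $\|I\|^{O(1)}2^{(\log n/\varepsilon)^{O(1)}}$. So Part 1 of Corollary 1, taken for all $C$, implies $\mathrm{EXP}\neq\mathrm{NEXP}$.

## 7 Conclusion and Future Work

Under (H), packing hypercubes into a cuboid has no approximation scheme that is polynomial in the dimension, although a table of quasi-polynomial size would suffice for one. The difficulty lies in computing that table.

Our reduction uses different side lengths to give each coin its own directions. It does not apply to the unit cube, and whether that case has a dimension-free PTAS remains open. It is also open whether some constant ratio can be achieved in all dimensions, and whether (H) can be weakened to $\mathrm{EXP}\ne\mathrm{NEXP}$.

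## 8 Appendix

### 8.1 Proof of Lemma 5

We follow the arithmetization of [14], with the test for vanishing on a grid from [18]. We use three known results.

- *Low degree test* ([15], in the multivariate form stated in [16, Theorem 1.2]). For every $k$ and $\theta'>0$ there is $\theta''>0$ such that the following holds if $|\mathbb F|\ge D^3/\theta''$. Let $f:\mathbb F^k\to\mathbb F$, and give every axis-parallel line a polynomial of degree at most $D$. Suppose that at a random point, $f$ agrees with the polynomial of a random such line through it with probability at least $1-\theta''$. Then $f$ agrees with a polynomial of individual degree at most $D$ on a $1-\theta'$ fraction of the points.
- *Extractor* [17, Theorem 1.5]. For $\kappa\ge\log^{12}R$, a polynomial time function maps three independent $R$-bit strings of min-entropy at least $\kappa$ to $0.9\kappa$ bits at statistical distance $2^{-\kappa^{\Omega(1)}}$ from uniform.
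- *Codes* [19]. There are explicit binary linear codes of constant rate and constant relative distance.

**A Local Condition.** Let $q=2^a-1\ge m+2$ with $a$ minimal. Let $\bar x$ be the function on $\mathbb Z_q$ that lists a start marker, the word $x$, blanks, and an end marker at $q-1$. We claim that there are a number $k$, a finite alphabet $\Sigma$ and a predicate $\Phi$, depending only on $\mathcal L$, such that $x\in\mathcal L$ if and only if some $f:\mathbb Z_q^k\to\Sigma$ satisfies
$$\Phi\big(f(z),f(z+\mathbf e_1),\dots,f(z+\mathbf e_k),\bar x(z_1),\dots,\bar x(z_k)\big)\quad\text{for all }z. \tag{6}$$

Take a one-tape nondeterministic machine for $\mathcal L$ with running time at most $m^b$. An accepting computation is a labeling of a $q^b\times q^b$ table, subject to conditions on each cell and its right and upper neighbors. Write rows and columns in base $q$, so that $k=2b$.

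The symbols $\bar x(z_i)$ identify the border cells and the initial tape. They also determine the carries. So each of the two neighbors of $z$ is $z+\sum_{i\in U}\mathbf e_i$ for a set $U$ known to $\Phi$. Let $f(z)$ list the labels of these cells for all $2^k$ sets $U$. The predicate checks the table conditions, and it checks for $i\notin U$ that entry $U\cup\{i\}$ of $f(z)$ equals entry $U$ of $f(z+\mathbf e_i)$. This proves the claim.

**Polynomials.** Let $\mathbb F$ be the field with $2^{4a}$ elements, and let $\zeta\in\mathbb F$ have order $q$. Identify $\mathbb Z_q$ with $H=\langle\zeta\rangle$ and the symbols with field elements. Interpolate $\bar x$ by a polynomial of degree less than $q$. Interpolate $\Phi$ by a polynomial of constant degree that vanishes on exactly the allowed tuples of symbols.

For a polynomial $f$ on $\mathbb F^k$, let $C_1[f]$ be the resulting expression (6), where adding $\mathbf e_i$ becomes multiplying $z_i$ by $\zeta$. Let $C_2[f]=\prod_{s\in\Sigma}(f-s)$. Then $x\in\mathcal L$ if and only if both vanish on $H^k$ for some $f$. By polynomial division, this is equivalent to identities
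$$C_j[f]=\sum_{i=1}^k(z_i^q-1)\,f_{j,i}\qquad(j=1,2). \tag{7}$$
If $x\in\mathcal L$, the $2k+1$ polynomials $f,f_{j,i}$ can be taken with individual degree at most some $D=O(q)$.

**The Game.** There are $S=3k$ sources. The extractor maps the $i$-th triple of strings $g_\sigma$ to a coordinate $z_i\in\mathbb F$. There are two kinds of players.

- For each source $\sigma$, a *source player* sees only $\sigma$ and reports $g_\sigma$.
- For each $i\le k$, a *line player* sees all triples but the $i$-th. It reports $2k+1$ univariate polynomials of degree at most $D$, meant as the restrictions of $f$ and the $f_{j,i'}$ to the line through $z$ in direction $i$.

Each report is padded and encoded as a codeword $y_\pi$. The common length $M=\mathrm{poly}(m)$ is a multiple of $R$.

The circuit checks that all $y_\pi$ are codewords and that the source players report correctly. It checks that the line players give the same values at $z$, and that (7) holds at $z$. All values needed for (7) lie on the reported lines. The circuit has size $\mathrm{poly}(m)$, since $k$ affects only constant factors. Part 1 of the lemma is immediate.

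**Soundness.** Let $2\theta$ be less than the relative distance of the code, and let $\theta\le1/2$. Decode each $y_\pi$ to a nearest codeword. Let $\hat g_\sigma$ be the decoded report of source player $\sigma$, which is a function of $X_\sigma$. Whenever an input as in Part 2 exists, it consists of the $\hat g_\sigma$ and these codewords.

Hence each event $\hat g_\sigma\in\mathcal A_\sigma$ has probability at least $1/2$. Condition on all of them. The $X_\sigma$ remain independent, and the success probability does not decrease. Each $\hat g_\sigma$ now has min-entropy at least $\sqrt R-1$. As $\log|\mathbb F|=o(\sqrt R)$, the point $z$ is at distance $o(1)$ from uniform.

For each $i$ and each possible value of $z_i$, draw independently one sample of the $i$-th triple of variables $X_\sigma$, conditioned on that value. Choosing $z$ and then using these samples reproduces the distribution. So we can fix the samples without decreasing the success probability. Use arbitrary samples for values that cannot occur. Each line player's report now depends only on its line, and the checks on the lines pass for a $1-2\theta$ fraction of all $z\in\mathbb F^k$.

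Apply the low degree test to each of the $2k+1$ reported functions, with the point values of the first line player. We obtain polynomials of individual degree at most $D$ that match each line player's values outside a $2\theta+\theta'$ fraction of the points. Distinct univariate polynomials of degree at most $D$ differ on at least half of $\mathbb F$. So each reported polynomial is the true restriction on all but a $4\theta+2\theta'$ fraction of the lines.

For small enough constants $\theta'$ and $\theta$, these polynomials satisfy (7) on at least half of $\mathbb F^k$. Both sides of (7) have total degree $O(q)<|\mathbb F|/2$. By the Schwartz–Zippel lemma, (7) holds identically, and $x\in\mathcal L$. ∎

### 8.2 Proof of Lemma 6

We use Dinur's assignment tester [20, Section 9], with its constraints of constant size written as clauses. For an absolute constant $\rho>0$, it turns a circuit with $n_0$ inputs, in polynomial time, into a 3-CNF formula on the inputs and auxiliary variables with two properties.

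- Every accepted input extends to a satisfying assignment.
- If an assignment violates a fraction $\eta'<\rho$ of the clauses, its input part differs from an accepted input in at most $\eta'n_0/\rho$ bits.

By repeating the formula, assume that it has $Z\ge n_0$ clauses. Put $Y=\lceil Z/n_0\rceil$.

As in [21], replace each variable by a cloud with one copy per occurrence. Add $Y$ further copies to the cloud of each input. Put an expander of constant degree on each cloud, and require equality along its edges by two clauses each.

The graph $G_0$ has an edge $\{t^0,t^1\}$ for each copy and a clique for each clause, with one vertex per literal. A literal vertex is also joined to the vertex of its copy that falsifies it. These edges and cliques form the partition, and the edges of the added copies are the ports. The degrees are bounded, $N=\Theta(Z)$, and there are $n_0Y\in[Z,2Z]$ ports. A satisfying assignment gives the independent set of Part 1.

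For Part 2, read an assignment of the copies from the independent set, using 0 where it misses an edge. Each copy occurs in a bounded number of clauses, so $O(\eta N)$ clauses are violated. By expansion, only $O(\eta N)$ copies differ from the majority of their cloud.

The majority assignment thus violates an $O(\eta)$ fraction of the original clauses. If $C_0$ is large enough, this fraction is less than $\rho$, and the assignment differs from an accepted input in $O(\eta n_0)$ bits. The independent set agrees with that input at all but $O(\eta N+\eta n_0Y)=O(\eta N)$ ports. ∎
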